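# NONDEGENERACY AND NORMALITY UNDER STATE CONSTRAINTS: A DIRECT PROOF BY QUADRATIC PENALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fontes and Frankowska proved a nondegenerate maximum principle for nonconvex control problems with closed state and end-point constraints, a Lipschitz cost, and bounded dynamics that are measurable in time and Lipschitz in the state. Their constraint qualification asks for inward pointing velocities only on sets of positive measure near the initial time. We prove this theorem under the same hypotheses without invoking any maximum principle. Ekeland's principle is applied to the cube root of a sum of squared residuals, and the multipliers are obtained from the normalized residuals in one passage to the limit. We also prove the two accompanying normality theorems, under their original additional hypotheses.

**Keywords:** maximum principle, state constraints, degeneracy, normality, Ekeland's principle.

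## 1. Introduction

When an optimal trajectory starts on the boundary of the state constraint, the maximum principle is satisfied by trivial multipliers built from a Dirac mass at the initial time. A nondegeneracy theorem states that, under a constraint qualification, informative multipliers exist as well. A normality theorem states that the multiplier of the cost is nonzero. This paper gives a simpler proof of the nondegeneracy theorem of Fontes and Frankowska [9].

The established route to results of this type is due to Ferreira and Vinter [8] and Ferreira, Fontes and Vinter [7]. One modifies the problem on a short initial interval, applies the nonsmooth state constrained maximum principle to the modified problem, and passes to the limit as the interval shrinks. That maximum principle is also the starting point of [9] and of the later work of Fusco and Motta [11]. Its usual proof is long. It penalizes the state constraint, appeals to the nonsmooth maximum principle without state constraints, treats convex velocity sets first, and then removes convexity through a minimax problem and another limit. See [14], [13, Chapter 9] and the outline in [1]. For smooth dynamics, a direct proof from Ekeland's principle is written out in [2].

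Here that whole chain is replaced by the expansion of three squares and one elementary inequality. The squares measure the defects in the terminal conditions, in the state constraint and in the differential equation. At an approximate minimizer of their sum $J$, the residuals give approximate multipliers. The only difficulty is that these could be smaller than the error in Ekeland's principle. We show that their size is at least a constant times $J^{2/3}$, whereas Ekeland's principle applied to $J^{1/3}$ makes an error of only $3\varepsilon J^{2/3}$. A single limit then gives both the maximum principle and its nondegeneracy. The proof uses no relaxation, no minimax problem, no linearized system, and none of the comparisons between gradients of distance functions in [9, Section 2.2].

Several ingredients are borrowed. The use of two control values near the initial time, with Lemma 4.2 and the contradiction in Step 5 below, follows [7, 8]. Treating the state argument of the dynamics as an extra control is Clarke's decoupling idea [5]. The metric on controls and the lowering of the cost level come from [6, 3]. Applying Ekeland's principle to a root is a device from high order inverse function theorems [10]. What appears to be new is its use, through estimate (13), to normalize the multipliers of an integral penalty. The normality arguments follow known lines and are included for completeness. The copy of [9] that we consulted omits the proofs of its main theorems, so our comparison is with its stated prerequisites and with the scheme just described.

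Section 2 fixes the setting and lists the standard facts used. Section 3 states the theorems, and Section 4 proves them.

## 2. Preliminaries

### 2.1. Notations and Definitions

We write $B$ for the closed unit ball, $S^{n-1}$ for the unit sphere, $\ell$ for Lebesgue measure, $\|\cdot\|$ for the $L^\infty$ norm, and $d_S$ for the distance to a set $S$. The limiting normal cone is $N_S$, and its negative polar $T_S$ is the Clarke tangent cone. The limiting subdifferential of $g$ is $\partial g$.

For a locally Lipschitz map $\varphi$, let $\partial^*\varphi(x)$ be the set of limits of derivatives $\varphi'(x_k)$ with $x_k\to x$, and let $\partial_C\varphi(x)=\operatorname{conv}\partial^*\varphi(x)$. For scalar $\varphi$, adding the requirement $\varphi(x_k)>0$ defines $\partial^{*>}\varphi(x)$, whose convex hull is $\partial^>\varphi(x)$.

Besides basic real and functional analysis, we use the following facts.

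**(F1)** *Ekeland's principle* [6]. Let $\Phi\ge0$ be continuous on a complete metric space $(W,\rho)$, and let $\Phi(\bar w)\le\varepsilon^2$ with $\varepsilon>0$. Then there is $w$ such that $\Phi(w)\le\Phi(\bar w)$, $\rho(w,\bar w)\le\varepsilon$, and $\Phi(w')\ge\Phi(w)-\varepsilon\rho(w,w')$ for all $w'\in W$.

**(F2)** *Measurable selection* [13, Section 2.3]. A Lebesgue $\times$ Borel measurable subset of $[0,1]\times\mathbb R^k$ has a Lebesgue measurable projection on $[0,1]$, and admits a measurable selection almost everywhere on that projection.

**(F3)** *Generalized gradients* [4, Chapter 2]. The map $\partial_C\varphi$ is upper semicontinuous. Its values are compact, convex and bounded by the Lipschitz constant, and $\partial_C(q\cdot\varphi)=q\,\partial_C\varphi$ for a fixed vector $q$. For scalar functions, $\partial_C(\varphi+\psi)\subseteq\partial_C\varphi+\partial_C\psi$, and $0\in\partial_C\varphi$ at a local extremum. Moreover, $\varphi(y)-\varphi(z)\in\partial_C\varphi(x)\cdot(y-z)$ for some $x\in[y,z]$.

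**(F4)** *Normals* [12, Chapters 6, 8, 9]. If $S$ is closed and $\pi$ is a nearest point of $S$ to $z$, then $z-\pi\in N_S(\pi)$. The map $N_S$ has closed graph, and $N_{S\times S'}=N_S\times N_{S'}$. If $g$ is Lipschitz near $x$ and $(\eta,-\lambda)\in N_{\operatorname{epi}g}(x,g(x))$, then $\lambda\ge0$ and $\eta\in\lambda\partial g(x)$.

### 2.2. Generalized Gradients of Distance Functions

Let $K\subseteq\mathbb R^n$ be closed and nonempty. Its oriented distance is $d=d_K-d_{K^c}$, with $d=0$ if $K=\mathbb R^n$. Thus $K=\{d\le0\}$. Put
$$\sigma(x;v)=\max_{\xi\in\partial^*d(x)}\xi\cdot v=\max_{\xi\in\partial_Cd(x)}\xi\cdot v .$$
This function is sublinear and 1-Lipschitz in $v$. By (F3),
$$d(y)-d(z)\le\sigma(x;y-z)+o(1)\,|y-z|\qquad\text{as }y,z\to x.\tag{1}$$

If $z\notin K$ and $\pi$ is a nearest point of $K$ to $z$, then $(z+\pi)/2\notin K$ and
$$\nabla d\Big(\frac{z+\pi}2\Big)=\frac{z-\pi}{|z-\pi|}.\tag{2}$$
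Indeed, $|z-\pi|-|z-y|\le d_K(y)\le|y-\pi|$ for all $y$, and the two bounds have the same value and gradient at the midpoint.

### 2.3. Maximum Principle

The problem is
$$
(P)\qquad\begin{cases}
\text{minimize } g(x(1))\ \text{ subject to}\\
\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\subseteq\mathbb R^m\quad\text{a.e. in }[0,1],\\
x(0)=x_0,\quad x(1)\in K_1,\quad x(t)\in K\ \text{ for all }t\in[0,1].
\end{cases}
$$
A *control* is a Lebesgue measurable selection of $U$. Throughout, $(\bar x,\bar u)$ is a *local minimizer*: it is feasible and, for some $r>0$, no feasible pair with $\|x-\bar x\|<r$ has lower cost. Set $B_t=\bar x(t)+rB$. After decreasing $r$ if necessary, the hypotheses of [9] read as follows, with constants $L,M>0$.

- **H1.** Each $f(\cdot,x,\cdot)$ is Lebesgue $\times$ Borel measurable. The map $U$ is measurable and has closed nonempty values.
- **H2.** For a.e. $t$ and all $u\in U(t)$, $f(t,\cdot,u)$ is $L$-Lipschitz on $B_t$.
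- **H3.** $|f(t,x,u)|\le M$ whenever $x\in B_t$ and $u\in U(t)$.
- **H4.** $g$ is Lipschitz on $B_1$.
- **H5.** $K$ and $K_1$ are closed.

By changing $f$ and $\bar u$ on a null set of times, we may assume that H2 and $\bar u(t)\in U(t)$ hold for every $t$. The symbol $\partial_Cf$ always refers to the state variable.

Consider a number $\lambda\ge0$, an arc $p\in W^{1,1}([0,1];\mathbb R^n)$, a finite nonnegative Borel measure $\mu$ on $[0,1]$, and a bounded Borel function $\gamma$. Let
$$q(t)=p(t)+\int_{[0,t[}\gamma\,d\mu\quad(t<1),\qquad q(1)=p(1)+\int_{[0,1]}\gamma\,d\mu .$$
We call $(\lambda,p,\mu,\gamma)$ a *set of multipliers* if
$$-\dot p(t)\in q(t)\,\partial_Cf(t,\bar x(t),\bar u(t))\quad\text{a.e.},\tag{3}$$
$$-q(1)\in\lambda\partial g(\bar x(1))+N_{K_1}(\bar x(1)),\tag{4}$$
$$\gamma(t)\in\partial^>d(\bar x(t))\quad\mu\text{-a.e.},\qquad\operatorname{supp}\mu\subseteq\{t:\bar x(t)\in\operatorname{bdy}K\},\tag{5}$$
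$$q(t)\cdot f(t,\bar x(t),\bar u(t))=\max_{u\in U(t)}q(t)\cdot f(t,\bar x(t),u)\quad\text{a.e.}\tag{6}$$

### 2.4. Abnormality and Degeneracy Phenomena

A set of multipliers is *nondegenerate* if
$$\mu(]0,1])+\|q\|+\lambda>0,\tag{7}$$
and *normal* if $\lambda>0$. Conditions (3)–(7) are preserved when $(\lambda,p,\mu)$ is multiplied by a positive number. One can therefore always arrange that $\lambda\in\{0,1\}$.

## 3. Nondegeneracy and Normality

The optimal velocity points outward at the times in
$$D=\{t\in[0,1]:\ \sigma\big(\bar x(t);f(t,\bar x(t),\bar u(t))\big)\ge0\}.$$
For $\tau\in[0,1]$ and $\delta>0$, let $I_\delta(\tau)$ be the set of $t\in[0,1]$ such that $M|t-\tau|\le r$ and
$$\inf_{u\in U(t)}\sigma\big(\bar x(\tau);\,f(t,\bar x(\tau),u)-f(t,\bar x(\tau),\bar u(t))\big)<-\delta .$$
The first restriction only ensures that $\bar x(\tau)\in B_t$. The set $I_\delta(\tau)$ is measurable by (F2). In this notation, the first constraint qualification of [9] is the following.

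**CQd.** If $x_0\in\operatorname{bdy}K$ and $\ell(D\cap[0,a])>0$ for all $a\in\,]0,1]$, then there is $\delta>0$ such that $\ell(I_\delta(0)\cap D\cap[0,a])>0$ for all $a\in\,]0,1]$.

**Theorem 3.1** (Fontes and Frankowska). *Let $(\bar x,\bar u)$ be a local minimizer, and assume H1–H5 and CQd. Then there is a set of multipliers with $\lambda\in\{0,1\}$ that satisfies (7).*

The normality theorems of [9] use a second qualification.

**CQn.** For each $\tau\in\,]0,1]$ with $\bar x(\tau)\in\operatorname{bdy}K$, there are $\varepsilon,\delta>0$ such that almost every point of $D\cap[\tau-\varepsilon,\tau]$ lies in $I_\delta(\tau)$.

**Theorem 3.2.** *Assume H1–H5 and CQn. Every nondegenerate set of multipliers satisfies $\lambda+|q(1)|>0$. In particular, it is normal if $\bar x(1)\in\operatorname{int}K_1$.*

**Theorem 3.3.** *Assume H1–H5, CQn and $\bar x(1)\in\operatorname{int}K$. Let $t_0$ be the last time at which $\bar x(t)\in\operatorname{bdy}K$, or $0$ if there is none. Suppose that for each measurable selection $A(t)\in\partial_Cf(t,\bar x(t),\bar u(t))$ there is a control $u$ for which the solution of*
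$$\dot y=A(t)y+f(t,\bar x(t),u(t))-\dot{\bar x}(t),\qquad y(t_0)=0,$$
*satisfies $y(1)\in\operatorname{int}T_{K_1}(\bar x(1))$. Then every nondegenerate set of multipliers is normal.*

## 4. Proofs

### 4.1. Two Lemmas

**Lemma 4.1.** *If $0\le s<t\le1$ and $\ell(D\cap[s,t])=0$, then $\bar x(t)\in\operatorname{int}K$.*

*Proof.* By (1), the Lipschitz function $d\circ\bar x$ has derivative at most $\sigma(\bar x;\dot{\bar x})<0$ a.e. in $[s,t]$. Hence $d(\bar x(t))<d(\bar x(s))\le0$. ∎

Consequently, CQd implies one of the following.

- **(A)** For some $\alpha\in\,]0,1]$, $\bar x(t)\in\operatorname{int}K$ for all $t\in\,]0,\alpha]$.
- **(B)** For some $\delta>0$, the set $F=I_\delta(0)$ satisfies $\ell(F\cap[0,a])>0$ for all $a>0$.

Fix a case that holds. In case (A), put $\hat u=\bar u$. In case (B), discard a null subset of $F$ and use (F2) to choose a control $\hat u$, equal to $\bar u$ outside $F$, such that
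$$\sigma(x_0;v(t))<-\delta\ \text{ on }F,\qquad v(t):=f(t,x_0,\hat u(t))-f(t,x_0,\bar u(t)).\tag{8}$$

**Lemma 4.2.** *There is $a_0\in\,]0,1/2]$ with the following property. Let $a\le a_0$, and let $x$ solve $\dot x=f(t,x,u)$, $x(0)=x_0$, on $[0,a]$, with $x(t)\in B_t$ and $u(t)\in\{\bar u(t),\hat u(t)\}$ a.e. Then $x(t)\in K$ on $[0,a]$.*

*Proof.* Let $E_t=\{s\le t:u(s)\ne\bar u(s)\}$. Gronwall's inequality gives $|x-\bar x|\le2Me^L\ell(E_t)$ on $[0,t]$. This settles case (A). In case (B), H2 and $|\bar x(s)-x_0|\le Ms$ then give
$$x(t)-\bar x(t)=\int_{E_t}v(s)\,ds+O\big(t\,\ell(E_t)\big).$$
By (1) and (8),
$$d(x(t))\le d(\bar x(t))+(-\delta+o(1))\,\ell(E_t)\qquad\text{as }t\to0,$$
uniformly in $u$. The right side is nonpositive for small $t$. ∎

### 4.2. Proof of Theorem 3.1

Put $C_0=\max\{L,2M\}$. In Steps 1–3, fix $a\in\,]0,a_0]$ and $0<\varepsilon<\min\{1/9,\,r/C_0\}$. The letter $C$ denotes constants independent of $a$ and $\varepsilon$.

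**Step 1: the penalty.** Let $W$ be the set of pairs $w=(u,y)$, identified when equal a.e., such that

- $u$ is a control with $u(t)\in\{\bar u(t),\hat u(t)\}$ a.e. in $[0,a]$;
- $y$ is measurable, with $y(t)\in B_t$.

Define
$$j\big((u,y),(u',y')\big)=\mathbf 1_{u\ne u'}+|y-y'|,\qquad\rho(w,w')=\int_0^1j(w(t),w'(t))\,dt .$$
The space $(W,\rho)$ is complete. Indeed, along a sequence with summable successive distances, $u_k(t)$ is eventually constant and $y_k(t)$ converges, for a.e. $t$. The arcs
$$x_w(t)=x_0+\int_0^tf(s,y(s),u(s))\,ds$$
are $M$-Lipschitz and satisfy $\|x_w-x_{w'}\|\le C_0\,\rho(w,w')$.

Let $S$ be the closed set $K_1\times\operatorname{epi}(g|_{B_1})$, let $z_w=\big(x_w(1),\,x_w(1),\,g(\bar x(1))-\varepsilon^3\big)$, and put
$$J(w)=\frac12d_S(z_w)^2+\frac12\int_a^1d_K(x_w)^2\,dt+\frac12\int_0^1|x_w-y|^2\,dt .$$
This function is continuous, and $J(\bar w)\le\varepsilon^6$ at $\bar w=(\bar u,\bar x)$.

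Apply (F1) to $J^{1/3}$ and use the inequality $t^3\ge s^3+3s^2(t-s)$ for $s,t\ge0$. We obtain $w=(u,y)$ with $\rho(w,\bar w)\le\varepsilon$, $J(w)\le1$, and
$$J(w')-J(w)\ge-\kappa\,\rho(w,w')\quad\text{for all }w'\in W,\qquad\kappa:=3\varepsilon J(w)^{2/3}.\tag{9}$$

Write $x=x_w$, so that $\|x-\bar x\|\le C_0\varepsilon<r$. We claim that $J(w)>0$. Otherwise $y=x$ a.e., so $(x,u)$ solves the differential equation. Also $x(t)\in K$ on $[a,1]$, and on $[0,a]$ by Lemma 4.2. Finally $x(1)\in K_1$ and $g(x(1))\le g(\bar x(1))-\varepsilon^3$. This contradicts local optimality.

**Step 2: expanding the squares.** Choose a nearest point $\pi_S$ of $S$ to $z_w$. By (F2), choose measurably a nearest point $\pi(t)$ of $K$ to $x(t)$. Define
$$\zeta=(\nu,\eta,-\lambda)=z_w-\pi_S,\qquad b=(x-\pi)\mathbf 1_{[a,1]},$$
$$q(t)=-\nu-\eta-\int_t^1(b+x-y)\,ds,\qquad p(t)=q(t)-\int_0^tb\,ds,$$
$$H_t(u',y')=q(t)\cdot f(t,y',u')-\tfrac12|x(t)-y'|^2 .$$

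Let $w'=(u',y')\in W$ and $\Delta=x_{w'}-x$. Keeping the points $\pi_S$ and $\pi(t)$ fixed gives
$$d_S(z_{w'})\le|\zeta+(\Delta(1),\Delta(1),0)|,\qquad d_K(x_{w'})\le|b+\Delta|\ \text{ on }[a,1].$$
Moreover,
$$|x_{w'}-y'|^2=|x-y'|^2+2(x-y)\cdot\Delta+2(y-y')\cdot\Delta+|\Delta|^2 .$$
Both $\|\Delta\|^2$ and $\int|y-y'||\Delta|$ are at most $C\rho(w,w')^2$. Therefore
$$J(w')-J(w)\le-q(1)\cdot\Delta(1)+\int_0^1\dot q\cdot\Delta+\frac12\int_0^1\big(|x-y'|^2-|x-y|^2\big)+C\rho(w,w')^2 .$$
The first two terms on the right add up to $-\int_0^1q\cdot\dot\Delta$. With (9), this yields
$$\int_0^1\big[H_t(w'(t))-H_t(w(t))-\kappa\,j(w(t),w'(t))\big]\,dt\le C\rho(w,w')^2 .$$

Apply this inequality to the element of $W$ equal to $w'$ on $[t,t+s]$ and to $w$ elsewhere. The right side is then $O(s^2)$. Dividing by $s$ and letting $s\downarrow0$ at Lebesgue points, we obtain, for each $w'\in W$,
$$H_t(w'(t))-H_t(w(t))\le\kappa\,j(w(t),w'(t))\quad\text{a.e.}$$
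In particular, whenever $(u',y)\in W$,
$$q(t)\cdot\big(f(t,y(t),u'(t))-f(t,y(t),u(t))\big)\le\kappa\quad\text{a.e.}\tag{10}$$

Next take $w'=(u,\bar x+c)$, with $c$ in a countable dense subset of $rB$. By continuity, for a.e. $t$ the point $y(t)$ maximizes $H_t(u(t),\cdot)-\kappa|\cdot-\,y(t)|$ over $B_t$. Comparison with the point $x(t)\in B_t$ gives $\frac12|x-y|^2\le(L|q|+\kappa)|x-y|$. Hence
$$|\dot p|=|x-y|\le2(L|q|+\kappa)\quad\text{a.e.}\tag{11}$$
By (F3), the same maximality gives
$$-\dot p(t)\in q(t)\,\partial_Cf(t,y(t),u(t))+\kappa B\quad\text{for a.e. }t\text{ with }y(t)\in\operatorname{int}B_t.\tag{12}$$

**Step 3: the multipliers dominate the error.** Let
$$N=|\zeta|+\|p\|+\int_0^1|b|\,dt .$$
Then $\|q\|\le N$. Also $N\le C$, since $\zeta$, $b$ and $x-y$ are bounded independently of $a$ and $\varepsilon$.

On $[a,1]$ the function $|b|=d_K\circ x$ is $M$-Lipschitz, and its maximum $h$ is at most $\|x-\bar x\|\le2M$. Since $1-a\ge1/2$, it is at least $h/2$ on a subinterval of length $h/(4M)$. Thus $h^2\le8MN$, and $\int|b|^2\le hN\le CN^{3/2}$. Using (11) and $\kappa^2\le9\varepsilon^2J(w)$, we get
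$$2J(w)=|\zeta|^2+\int_0^1|b|^2+\int_0^1|x-y|^2\le CN^{3/2}+72\varepsilon^2J(w).$$
Because $72\varepsilon^2<1$, it follows that
$$0<J(w)\le CN^{3/2},\qquad\text{and so}\qquad N>0,\quad\kappa\le C\varepsilon N.\tag{13}$$

**Step 4: the limit.** Take $a_i\downarrow0$ in $]0,a_0]$, with $a_i<\alpha$ in case (A). Choose admissible $\varepsilon_i\le2^{-i}$ so small that
$$
\begin{aligned}
&\bar x(t)+C_0\varepsilon_iB\subseteq K\ \text{ for all }t\in[a_i,\alpha]&&\text{in case (A)},\\
&\varepsilon_i<a_i\,\ell(F\cap[0,a_i])&&\text{in case (B)}.
\end{aligned}\tag{14}
$$
Let $w_i=(u_i,y_i)$ and $x_i$ be given by Step 1 for $(a_i,\varepsilon_i)$. Let $\zeta_i,p_i,q_i,b_i,\kappa_i$ be the corresponding quantities *divided by $N$*. They satisfy (10) and (12). By (13) and (11), $\kappa_i\to0$ and the $p_i$ are uniformly Lipschitz.

We have $x_i\to\bar x$ uniformly. Since $\sum_i\rho(w_i,\bar w)<\infty$, for a.e. $t$ we also have
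$$y_i(t)\to\bar x(t),\qquad u_i(t)=\bar u(t)\ \text{ for all large }i.\tag{15}$$

Let $\theta_i$ be the image of the measure $|b_i(t)|\,dt$ under the map $t\mapsto(t,b_i(t)/|b_i(t)|)$ into $[0,1]\times S^{n-1}$. From now on, symbols without an index denote limits. Along a subsequence,

- $\zeta_i\to\zeta=(\nu,\eta,-\lambda)$;
- $p_i\to p$ uniformly and $\dot p_i\rightharpoonup\dot p$ in $L^2$;
- $\theta_i\to\theta$ weakly$^*$.

Disintegrate $\theta(dt,d\xi)=\mu(dt)\,\theta^t(d\xi)$, where the $\theta^t$ are probability measures, and set $\gamma(t)=\int\xi\,\theta^t(d\xi)$. Then
$$|\zeta|+\|p\|+\mu([0,1])=1.\tag{16}$$
Define $q$ as in Section 2.3. Since $q_i(t)=p_i(t)+\int_{[0,t]\times S^{n-1}}\xi\,d\theta_i$, we have $q_i(t)\to q(t)$ at $t=1$ and at every $t$ that is not an atom of $\mu$. We now check (3)–(6).

*Adjoint inclusion.* By (12), (15) and upper semicontinuity, the distance from $-\dot p_i(t)$ to the compact convex set in (3) tends to zero for a.e. $t$. By Mazur's lemma, some convex combinations of the tails of $(\dot p_i)$ converge a.e. to $\dot p$. This gives (3).

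*Transversality.* Each $\zeta_i$ is normal to $S$ at a point, and these points converge to $(\bar x(1),\bar x(1),g(\bar x(1)))$. By (F4), $\lambda\ge0$, $\eta\in\lambda\partial g(\bar x(1))$ and $\nu\in N_{K_1}(\bar x(1))$. Since $-q(1)=\nu+\eta$, (4) holds.

*Support.* Each $(t,\xi)\in\operatorname{supp}\theta$ is a limit of points $(t_i,b_i(t_i)/|b_i(t_i)|)$ with $x_i(t_i)\notin K$. Hence $\bar x(t)\in\operatorname{bdy}K$, and (2) shows that $\xi$ lies in the compact set $\partial^{*>}d(\bar x(t))$. Averaging over $\xi$ gives (5).

*Maximum condition.* Given a control $u'$, use in (10) the control equal to $\bar u$ on $[0,a_i]$ and to $u'$ afterwards. By (15),
$$q(t)\cdot\big(f(t,\bar x(t),u'(t))-f(t,\bar x(t),\bar u(t))\big)\le0\quad\text{a.e.}$$
If (6) failed on a set of positive measure, (F2) would provide a control violating this inequality.

**Step 5: nondegeneracy.** Suppose that (7) fails, and let $c=\mu(\{0\})$. On $]0,1]$ the function $q=p+c\gamma(0)$ is continuous and vanishes a.e. So $p\equiv-c\gamma(0)$ and $q(1)=0$. Since $\lambda=0$, we have $\eta=0$, and then $\nu=0$. Now (16) forces $c>0$, and (5) gives $\gamma(0)\in\partial_Cd(x_0)$.

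In case (A), (14) gives $b_i=0$ on $[0,\alpha]$. Hence $\mu([0,\alpha[)=0$, which contradicts $c>0$.

In case (B), (14) and $\rho(w_i,\bar w)\le\varepsilon_i$ show that $j(w_i(t),\bar w(t))<a_i$ on a subset of $F\cap[0,a_i]$ of positive measure. Choose $t_i$ in this subset at which (10) holds with $u'=\hat u$. Then $u_i(t_i)=\bar u(t_i)$ and $y_i(t_i)\to x_0$. Since $b_i$ vanishes on $[0,a_i[$, we also have $q_i(t_i)=p_i(t_i)\to-c\gamma(0)$. So (10), H2 and (8) give
$$\kappa_i\ge-c\,\gamma(0)\cdot v(t_i)+o(1)\ge c\delta+o(1).$$
This contradicts $\kappa_i\to0$.

Thus (7) holds, and rescaling gives $\lambda\in\{0,1\}$. ∎

**Remark 4.3.** CQd entered only through the alternative (A) or (B). In particular, the inward pointing times need not belong to $D$.

### 4.3. Proof of Theorem 3.2

As indicated in [9], only the last point of the support of $\mu$ matters. Suppose that $\lambda=0$ and $q(1)=0$, and put $\omega(t)=\mu([t,1])$. For $t<1$,
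$$-q(t)=\int_{[t,1]}\gamma\,d\mu+\int_t^1\dot p\,ds .$$
Since $|\gamma|\le1$ and $|\dot p|\le L|q|$, Gronwall's inequality gives $|q(t)|\le e^L\omega(t)$. Hence (7) forces $\mu(]0,1])>0$.

Let $\tau=\max\operatorname{supp}\mu>0$. Then $\bar x(\tau)\in\operatorname{bdy}K$ and $q=0$ on $]\tau,1]$. For $t<\tau$ we have $\omega(t)>0$ and
$$\xi(t):=-\frac{q(t)}{\omega(t)}=\frac1{\omega(t)}\int_{[t,\tau]}\gamma\,d\mu+O(\tau-t).$$
By (5) and (F3), the distance from $\xi(t)$ to $\partial_Cd(\bar x(\tau))$ tends to zero as $t\uparrow\tau$.

By Lemma 4.1, $D$ has positive measure in every left neighborhood of $\tau$. So CQn provides $\delta>0$, times $t_k<\tau$ tending to $\tau$ at which (6) holds, and points $u_k\in U(t_k)$ such that
$$\sigma(\bar x(\tau);v_k)<-\delta,\qquad v_k:=f(t_k,\bar x(\tau),u_k)-f(t_k,\bar x(\tau),\bar u(t_k)).$$
Therefore $\limsup_k\xi(t_k)\cdot v_k\le-\delta$. But (6) and H2 give $\liminf_k\xi(t_k)\cdot v_k\ge0$, a contradiction.

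Finally, if $\bar x(1)\in\operatorname{int}K_1$ and $\lambda=0$, then (4) gives $q(1)=0$, which has just been excluded. ∎

### 4.4. Proof of Theorem 3.3

Suppose that $\lambda=0$. By (4) and Theorem 3.2, $-q(1)$ is a nonzero element of $N_{K_1}(\bar x(1))$. By (3) and measurable selection, $-\dot p=qA$ for a measurable $A(t)\in\partial_Cf(t,\bar x(t),\bar u(t))$. Take $u$ and $y$ as in the hypothesis.

Since $\mu(]t_0,1])=0$, the function $q-p$ is constant on $]t_0,1]$. Integration by parts and (6) give
$$q(1)\cdot y(1)=\int_{t_0}^1q(t)\cdot\big(f(t,\bar x(t),u(t))-\dot{\bar x}(t)\big)\,dt\le0 .$$
On the other hand, $y(1)$ is interior to the negative polar of $N_{K_1}(\bar x(1))$, so $-q(1)\cdot y(1)<0$. This is a contradiction. ∎

## 5. Conclusions

Under H1–H5 and CQd, the nondegenerate maximum principle follows directly from Ekeland's principle and a quadratic penalty, with no earlier maximum principle as input. The key is estimate (13). A Lipschitz trajectory cannot violate the state constraint by an amount $h$ without violating it for a time proportional to $h$. This bounds the multipliers from below, and the cube root makes Ekeland's error small compared with that bound. Convexity of the velocity sets plays no role, and one limit suffices.

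## References

1. M. H. A. Biswas and M. d. R. de Pinho, *A variant of nonsmooth maximum principle for state constrained problems*, arXiv:1303.3933.
2. L. Bourdin, *Note on Pontryagin maximum principle with running state constraints and smooth dynamics – Proof based on the Ekeland variational principle*, arXiv:1604.04051.
3. F. H. Clarke, *The maximum principle under minimal hypotheses*, SIAM J. Control Optim. 14 (1976), 1078–1091.
4. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.
5. F. H. Clarke, *A decoupling principle in the calculus of variations*, J. Math. Anal. Appl. 172 (1993), 92–105.
6. I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. 47 (1974), 324–353.
7. M. M. A. Ferreira, F. A. C. C. Fontes and R. B. Vinter, *Nondegenerate necessary conditions for nonconvex optimal control problems with state constraints*, J. Math. Anal. Appl. 233 (1999), 116–129.
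8. M. M. A. Ferreira and R. B. Vinter, *When is the maximum principle for state constrained problems nondegenerate?*, J. Math. Anal. Appl. 187 (1994), 438–467.
9. F. A. C. C. Fontes and H. Frankowska, *Normality and nondegeneracy for optimal control problems with state constraints*, J. Optim. Theory Appl. 166 (2015), 115–136.
10. H. Frankowska, *High order inverse function theorems*, Ann. Inst. H. Poincaré Anal. Non Linéaire 6 (1989), suppl., 283–303.
11. G. Fusco and M. Motta, *Nondegenerate abnormality, controllability, and gap phenomena in optimal control with state constraints*, SIAM J. Control Optim. 60 (2022), 280–309.
12. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
13. R. B. Vinter, *Optimal Control*, Birkhäuser, 2000.
14. R. B. Vinter and G. Pappas, *A maximum principle for nonsmooth optimal-control problems with state constraints*, J. Math. Anal. Appl. 89 (1982), 212–232.
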